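# Sufficient reductions with dense interactions and an unknown link

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a normal–Ising inverse model, the minimal sufficient reduction of mixed predictors is linear in the predictors and in the pairwise products of the binary ones. We determine how well such a reduction can be recovered when the inverse model is dropped and the link is unknown. We allow interactions up to any fixed order $k\ge2$ among $q$ binary predictors, with $q$ large. The coefficients of order $k$ are assumed dense and far from low rank. The link is aperiodic and has smoothness $s>\max(1,d/2)$, where $d$ is the unknown dimension. The standardized predictors satisfy a moment condition and a latent independence condition, which cover high-temperature Ising models. With $m$ terms in the reduction and $n\gtrsim m$ observations, the minimax error is of order $\sqrt{m/n}+q^{-ks/2}$. No continuous predictor is needed, and the main effects need not be small. The second term disappears when normal predictors enter all $d$ directions with loadings above a constant times $q^{-k/2}$. The proof rests on a local limit theorem, valid down to the scale of a single coefficient, for vectors of polynomials in random signs.

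## 1. Introduction

Clinical records, genetic panels and surveys often place a long list of yes/no items next to a few continuous measurements. Models for such data go back to the location model of Olkin and Tate (1961), which Krzanowski (1975) turned into a classifier. Bura et al. (2022) brought them into sufficient dimension reduction. For $X\in\mathbb R^p$ and a vector $H$ of $q$ binary predictors, they took $X\mid(H,Y)$ to be normal and $H\mid Y$ to be Ising. They proved that the minimal sufficient reduction then consists of $d$ linear combinations of $X$, $H$ and the products $H_iH_j$. Their inference is derived under this model, which also prescribes how the response depends on the reduction. For categorical $Y$ the dependence must be multinomial logistic.

Methods that leave the link unspecified usually rely on continuity. This is true of semiparametric least squares (Ichimura, 1993) and of gradient methods (Hristache et al., 2001; Xia et al., 2002; Yuan et al., 2023). Horowitz and Härdle (1996) and Chiaromonte et al. (2002) admit discrete predictors by working with continuous ones inside each category. With discrete predictors alone, index coefficients are in general only partially identified (Komarova, 2013).

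High dimension is known to help. Hall and Li (1993) showed that the linearity condition of inverse regression holds approximately for most directions. Ai et al. (2014) estimated a linear index from independent, possibly binary, predictors, up to a bias governed by the largest coefficient. Unknown functions of a high-rank polynomial have been studied for spherical and Gaussian predictors (Nichani et al., 2023; Wang et al., 2024). These results do not say how much of a reduction with binary interactions is determined by the data.

In this paper we study the regression
$$
E(f_Y\mid X,H)=g(B^TT). \tag{1}
$$
Here $f_Y$ is a known vector of bounded functions of $Y$. The vector $T\in\mathbb R^m$ lists $X$ and all products of at most $k$ binary predictors. The $m\times d$ matrix $B$, the dimension $d$ and the link $g$ are unknown. If $B^TT$ is a sufficient reduction, (1) holds for every $f_Y$. When $Y$ is categorical and $f_Y$ lists the class indicators, (1) is equivalent to sufficiency. The reductions of Bura et al. (2022) have $k=2$.

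Our main assumption is that the interactions of order $k$ are dense and far from low rank. Under the conditions of Section 2, we show that the minimax error for the span of $B$ is of order
$$
\sqrt{m/n}+q^{-ks/2}, \tag{2}
$$
where $s$ is the smoothness of $g$. By comparison, a linear reduction with $q$ coefficients of similar size can be ambiguous to order $q^{-s/2}$. Thus interactions add parameters, yet they *improve* identification.

The difficulty is one of scale. Changing one predictor moves the interaction part of the reduction by about $q^{-1/2}$, and ordinary normal approximations stop at that resolution. To prove (2) we show that this part behaves like an independent normal predictor down to resolution $q^{-k/2}$.

At a fixed scale, such behavior goes back to de Jong (1990); see also Nourdin et al. (2010) and Nourdin and Rosiński (2014). At fine scales we use decoupling, as in the local limit and anticoncentration theorems for graph statistics of Berkowitz (2018), Sah and Sawhney (2022) and Kwan et al. (2023). We combine it with the multiplicative inequality of Bentkus and Götze (1997), a device that Rydin Myerson (2018) developed for systems of forms. The resulting theorem applies to general coefficient arrays, of any degree, and allows polynomial weights. We have not found it in the literature.

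Section 2 describes the model. Section 3 gives the local limit theorem and the information inequality that follows from it. In Section 4 we construct the estimator, select the dimension and state matching upper and lower bounds. Section 5 discusses limitations. Proofs are in the appendices.

## 2. The Model

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm and $\|\cdot\|_a$ for the $L^a$ norm of a random variable. The projection onto the columns of $B$ is $\mathbf P_B$, and $\phi_\Sigma$ is the $N(0,\Sigma)$ density. Binary predictors are coded as $\pm1$, and $H^S=\prod_{j\in S}H_j$. Cubes are parallel to the axes.

Fix integers $k\ge2$ and $r\ge1$, a smoothness $s>1$ and a large number $M$. Positive constants $c,C$ depend only on these and may change from line to line. They never depend on $n$, $p$ or $q$.

### 2.1 The distribution of $(X,H)$

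The vector $T$ has $m=p+\sum_{j=1}^k\binom qj$ coordinates. The first $p$ are those of $X$, shifted by constants. The others are
$$
T_S=H^S+(\text{a polynomial in }H\text{ of degree less than }|S|),\qquad 1\le|S|\le k .
$$
The lower-order terms standardize $T$ and are taken as known. For $k=2$ one may center $X$ and $H$ and then center the products. The distribution of the predictors is otherwise unknown, subject to two conditions.

**(D1)** For all $c_0\in\mathbb R$ and $w\in\mathbb R^m$,
$$
\|c_0+w^TT\|_2\ge (c_0^2+|w|^2)^{1/2}/M,\qquad \|w^TT\|_4\le M|w| .
$$

**(D2)** There is a $\sigma$-field $\mathcal G$, with $X$ measurable, given which $H_1,\dots,H_q$ are independent. The variables $v_j=\min_{h=\pm1}P(H_j=h\mid\mathcal G)$ satisfy $E\log(1/v_j)\le M$.

The estimator does not use $\mathcal G$. The vector $X$ need not be normal, and it may be absent. To measure the benefit of continuous predictors we sometimes add a third condition.

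**(N)** $X=X^\circ+\xi/M$, where $(X^\circ,H)$ satisfies (D1) and (D2), and $\xi$ is standard normal and independent of $H$ and the corresponding $\sigma$-field.

Appendix A verifies all three conditions for the normal–Ising model under Dobrushin's condition and bounded signal.

### 2.2 The distribution of $Y\mid(X,H)$

Let $a=(a_S)_{|S|=k}$ be a real array and let $1\le h<k$. Its $h$th *flattening* is the matrix indexed by sets $E,E'$ of sizes $h$ and $k-h$, with entry $a_{E\cup E'}$ if they are disjoint and $0$ otherwise. Let $\|a\|_\flat$ be the largest operator norm of a flattening. For $k=2$ it is the operator norm of the interaction matrix.

Put $\kappa=(\log q)^{-k}$. An array $(b_S)_{|S|=k}$ of vectors in $\mathbb R^d$ is *regular* if:

**(R1)** $|b_S|\le Mq^{-k/2}$ for all $S$, and $\sum_Sb_Sb_S^T\succeq I_d/M$.

**(R2)** Each of its $d$ coordinate arrays has $\flat$-norm at most $M\kappa$.

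Let $B_{\rm top}$ be the rows of $B$ with $|S|=k$, and $B_X$ the rows for $X$. We call $B$ regular if $|B|\le M$ and $B_{\rm top}$ is regular. The remaining rows are restricted only through their total norm. For $k=2$, (R2) asks for stable rank of order $(\log q)^4$. Independent random signs multiplied by $q^{-k/2}$ form a regular array with probability tending to one.

We take $f_Y\in\mathbb R^r$ with $|f_Y|\le1$. The link $g:\mathbb R^d\to\mathbb R^r$ satisfies:

**(G1)** $\|g\|_{C^s}\le M$, where $C^s$ is the Hölder space on $\mathbb R^d$.

**(G2)** $\sup_{|u|\le M}|g(u+v)-g(u)|\ge\min(|v|,1)/M$ for all $v\in\mathbb R^d$.

Condition (G2) says that $g$ has no approximate period. In particular, it has no redundant direction.

The model $\mathcal M(0)$ consists of all distributions satisfying (1), (D1), (D2), (G1) and (G2), with $B$ regular, $B^TB=I_d$ and $1\le d<2s$. For $\sigma>0$, the submodel $\mathcal M(\sigma)$ also requires (N) and $B_X^TB_X\succeq\sigma^2I_d$.

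## 3. Sufficient Reductions at Fine Scales

Three examples show what can go wrong.

**Example 1 (lattices).** Let $a=q^{-k/2}$ and $U=a\sum_{|S|=k}\pm H^S+aH_1/4$. Then $H_1=\sin(2\pi U/a)$, so
$$
g(U+\delta H_1)=g\{U+\delta\sin(2\pi U/a)\}.
$$
For $\delta=a^s$, the right side is a function of $U$ with bounded $C^s$ norm. A coefficient can therefore change by $q^{-ks/2}$ without changing the regression. Taking $k=1$ gives the linear example mentioned in the Introduction.

**Example 2 (low rank).** Let $V=q^{-1/2}\sum_jH_j$. Then $\cos V$ is a smooth function of $V^2$, and also of $(V-2\pi)^2$. Both reductions satisfy (R1) with $k=2$, and the angle between them does not tend to zero. Thus (R2) cannot simply be omitted.

**Example 3 (periods).** If $g$ has period $v$, then $g(U+vH_1/2)=g(U+v/2)$. This is the reason for (G2).

The next theorem shows that, for regular arrays, lattice effects occur only at the scale seen in Example 1.

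**Theorem 1.** *Let $H$ be uniform on $\{-1,1\}^q$. Let $U=Q+L$ take values in $\mathbb R^d$, where $Q=\sum_{|S|=k}b_SH^S$ has regular coefficients, and $L$ has degree less than $k$ and $\|L\|_2\le M$. Put $\Sigma=\operatorname{cov}(Q)$.*

*For every $\eta>0$ there is $R=R(k,d,M,\eta)$ with the following property. Suppose $q\ge R$, and let $\mathsf C$ be a cube with center $u$ and side $\ell\in[Rq^{-k/2},1/R]$. Then every polynomial $W$ of degree at most $k$ that is uncorrelated with $Q$ satisfies*
$$
\Big|\ell^{-d}E\big[W^2\mathbf 1\{U\in\mathsf C\}\big]-E\big[W^2\phi_\Sigma(u-L)\big]\Big|\le\eta\,EW^2 .
$$

The choice $W=1$ gives a local limit theorem. By Example 1, the scale $q^{-k/2}$ is optimal. General weights show that the other directions of $T$ continue to vary when $U$ is confined to a small cube. This remains true for dependent predictors.

**Proposition 2.** *Assume (D1) and (D2). Let $B$ be regular with $d<2s$, put $U=B^TT$, and fix $\rho>0$. There are $c,C$, depending also on $\rho$, such that the following holds for $q\ge C$.*

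*Let $\mathsf C\subset[-\rho,\rho]^d$ be a cube of side $\ell\in[Cq^{-k/2},c]$. Let $\pi$ be a polynomial of degree less than $s$, and let $w$ satisfy $|w-\mathbf P_Bw|\ge|w|/2$. Then*
$$
E\big[\mathbf 1\{U\in\mathsf C\}\{\pi(U)+w^TT\}^2\big]\ge c\,\ell^d\Big(\sup_{\mathsf C}\pi^2+|w|^2\Big). \tag{3}
$$
*If also (N) holds and $B_X^TB_X\succeq\sigma^2I_d$ with $\sigma\ge Cq^{-k/2}$, then (3) holds for every $\ell\in(0,c]$.*

In words, a change in the reduction cannot be imitated by a change in the link, as long as the link is piecewise polynomial on such cubes.

## 4. Reduction Estimators and their Minimax Rate

We observe $n$ independent copies of $(Y,X,H)$ and fix a target accuracy $\delta\in(0,1]$. The construction uses small constants $\vartheta,\eta,\theta$, chosen in that order in Appendix B.

### 4.1 Initial estimate and choice of dimension

For each $d'<2s$, take a sufficiently fine finite net of the regular $m\times d'$ matrices with orthonormal columns. Take also a finite family of links satisfying (G1) that approximates every such link on a sufficiently large ball. The accuracies are constants.

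On half of the sample, minimize the mean squared error plus $\theta d'$ over these candidates. Call the minimizer $(\hat d,B_0,g_0)$.

### 4.2 Estimation of the reduction

Let $\mathcal K=[-2M-1,2M+1]^{\hat d}$. Let $\mathcal B$ be the convex set of matrices $B_0+\Gamma$ with $B_0^T\Gamma=0$, whose top rows have norm at most $2Mq^{-k/2}$, and whose top columns have $\flat$-norm at most $2\hat d^{1/2}M\kappa$.

An *update at level $\varepsilon$* starts from $\tilde B\in\mathcal B$ and uses fresh observations.

1. Partition $\mathcal K$ into equal cubes of side $\ell$, with $(\vartheta\varepsilon)^{1/s}/2\le\ell\le(\vartheta\varepsilon)^{1/s}$. Keep the observations for which $\tilde U=\tilde B^TT$ lies in $\mathcal K$.
2. Fit $f_Y$ by least squares with
$$
\pi_{\mathsf C}(\tilde U)+\nabla g_0(u_{\mathsf C})^T\Gamma^TT,\qquad B_0^T\Gamma=0. \tag{4}
$$
Here $\mathsf C$ is the cube containing $\tilde U$, $u_{\mathsf C}$ is its center, and $\nabla g_0$ is $\hat d\times r$. Each cube has its own polynomial $\pi_{\mathsf C}$ of degree less than $s$, and $\Gamma$ is common to all cubes.
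3. Return the Euclidean projection of $\tilde B+\hat\Gamma$ onto $\mathcal B$.

This is a Gauss–Newton step of the kind used by Xia et al. (2002), with a series fit as in Donald and Newey (1994).

Put $\varepsilon_j=\eta2^{-j}$, and let $J\ge0$ be the first index with $\varepsilon_J\le c\delta$. Starting from $B_0$, apply the updates at levels $\varepsilon_0,\dots,\varepsilon_{J-1}$, using $n_j=\lfloor n2^{j-J-1}\rfloor$ observations at level $\varepsilon_j$. Call the result $\hat B$.

### 4.3 Minimax rate

**Theorem 3.** *There is $C$ such that, for $q\ge C$,*
$$
P\big(\hat d\ne d\ \text{ or }\ |\mathbf P_{\hat B}-\mathbf P_B|>\delta\big)\le\frac{Cm}{n\delta^2}.
$$
*The bound holds uniformly over $\mathcal M(0)$ if $\delta\ge Cq^{-ks/2}$. It holds uniformly over $\mathcal M(\sigma)$, for every $\delta\in(0,1]$, if $\sigma\ge Cq^{-k/2}$.*

**Theorem 4.** *Let $M\ge M_0(k,s)$, $q\ge C$, $n\ge m$ and $0\le\sigma\le1/2$. Fix $d<2s$, with $p\ge d$ if $\sigma>0$. Every estimator has error at least $c\sqrt{m/n}$, with probability at least $1/3$, at some member of $\mathcal M(\sigma)$. If $\sigma\le cq^{-k/2}/\sqrt{\log n}$, the same holds with error $cq^{-ks/2}$. Both statements remain true when $d$ and the predictor distribution are known.*

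Let $\delta^*$ be the infimum of the accuracies that can be guaranteed over $\mathcal M(\sigma)$ with probability $3/4$.

**Corollary 5.** *Under the conditions of Theorem 4, and for $n\ge Cm$, the order of $\delta^*$ is as follows.*

| Loading of the continuous predictors | Minimax error |
|---|---|
| $0\le\sigma\le cq^{-k/2}/\sqrt{\log n}$ | $\sqrt{m/n}+q^{-ks/2}$ |
| $Cq^{-k/2}\le\sigma\le1/2$ | $\sqrt{m/n}$ |

*Moreover, two representations of the same distribution in $\mathcal M(0)$ have the same dimension, and their projections differ by at most $Cq^{-ks/2}$. This order is attained.*

For example, take pairwise interactions and no continuous predictors. The minimax error is $q/\sqrt n+q^{-s}$, so it is parametric until $n$ reaches the order $q^{2s+2}$.

## 5. Discussion

In the inverse model of Bura et al. (2022), interactions enter because they are part of the sufficient statistic. Our results give them a second role. When they are dense and of high rank, they supply the variation that link-free methods normally obtain from a continuous predictor. They then identify the dimension exactly, and all coefficients, including large main effects, up to order $q^{-ks/2}$.

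Several questions remain open. The initial estimate searches a net of size $e^{Cm}$, so the theorems concern statistical accuracy and give no polynomial-time algorithm. The constants, including the required size of $q$, are not explicit. The two regimes in Corollary 5 are separated by a factor $\sqrt{\log n}$. Finally, Example 2 shows that some rank condition is needed, but we do not know the weakest one.

## Appendix A. Proofs for Sections 2 and 3

We use hypercontractivity in the following form (O'Donnell, 2014, Theorems 10.21 and 10.24). Consider independent variables, each taking finitely many values with probabilities at least $1/8$. If $F$ is a sum of functions of at most $h$ of them, then
$$
\|F\|_4\le C_h\|F\|_2,\qquad P(|F|> x\|F\|_2)\le C_h\exp(-c_hx^{2/h}). \tag{5}
$$

### Auxiliary lemmas for Theorem 1

**Lemma 6.** *Let $a,a'$ be arrays indexed by $k$-sets, with $|a_S|\le Mq^{-k/2}$. Let $I$ contain each element of $G\subset\{1,\dots,q\}$ independently with probability $\nu$. Then $\nu^{-k}\sum_{S\subset I}a_Sa'_S$ has mean $\sum_{S\subset G}a_Sa'_S$ and variance at most $kM^2\nu^{-2k}|a'|^2/q$.*

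*Proof.* The mean is immediate. By the Efron–Stein inequality, the variance is at most $\nu^{-2k}\sum_j(\sum_{S\ni j}|a_Sa'_S|)^2$. Apply Cauchy–Schwarz and $\sum_{S\ni j}a_S^2\le M^2/q$. ∎

In the next three lemmas $H$ is uniform, and $Q$ and $\Sigma$ are as in Theorem 1.

**Lemma 7.** *Let $F$ be a real polynomial of degree at most $k$, uncorrelated with $Q$. If $|t|\le R$ and $\|F\|_2\le R$, then*
$$
\big|Ee^{i(t^TQ+F)}-e^{-t^T\Sigma t/2}Ee^{iF}\big|\le C_R\kappa .
$$
*The lower bound in (R1) is not needed here.*

*Proof.* Let $\partial_j$ be half the difference between the values at $H_j=1$ and $H_j=-1$. Write $F_t=t^TQ+F=\sum_Sf_SH^S$, and let $Q_l=\sum_Sa_SH^S$ be a coordinate of $Q$. Then
$$
G_l:=\sum_j\partial_jQ_l\,\partial_jF_t=\sum_{S,S'}|S\cap S'|\,a_Sf_{S'}H^{S\triangle S'} .
$$
The terms with $|S\cap S'|=k$ sum to the constant $k(\Sigma t)_l$.

Now fix $|S\cap S'|=h$ with $1\le h<k$. The coefficient of $H^E$ is $h$ times a sum, over boundedly many partitions $E=E_1\cup E_2$, of
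$$
\sum_{|D|=h,\ D\cap E=\emptyset}a_{D\cup E_1}f_{D\cup E_2}.
$$
These are entries of the product of a flattening of $a$ with a matrix of Frobenius norm at most $C\|F_t\|_2$. Hence $\|G_l-k(\Sigma t)_l\|_2\le C_R\kappa$.

Since $Q_l$ is homogeneous,
$$
kE[Q_le^{iF_t}]=\sum_jE[\partial_jQ_l\,\partial_je^{iF_t}].
$$
Also $|\partial_je^{iF_t}-i(\partial_jF_t)e^{iF_t}|\le2(\partial_jF_t)^2$. By (5), the total error from this substitution is at most
$$
C\max_j\|\partial_jQ_l\|_2\sum_j\|\partial_jF_t\|_2^2\le C_Rq^{-1/2}.
$$
Thus $\psi(t)=Ee^{iF_t}$ satisfies $\nabla\psi(t)=-\Sigma t\,\psi(t)+O(C_R\kappa)$. Integrate along the segment from $0$ to $t$. ∎

**Lemma 8.** *Let $\varphi(t)=Ee^{it^T(Q+L)}$, where $L$ is any polynomial of degree less than $k$. For $z\ne0$, put $K=\min(|z|,q^{k/2}/|z|)$. Then, for all $t$,*
$$
|\varphi(t)\varphi(t+z)|\le CK^{-8d}.
$$

*Proof.* We may assume that $K$ is large.

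*Step 1: reduction to a multilinear form.* Let $U=Q+L$, and let $H'$ be an independent copy of $H$. Then
$$
\varphi(t+z)\overline{\varphi(t)}=E\exp\{i(t+z)^TU(H)-it^TU(H')\}.
$$
Condition on $I=\{j:H_j=H_j'\}$ and on the signs outside $I$. The phase becomes a polynomial in the uniform signs $H_I$. Its coefficients of degree $k$ are $z^Tb_S$, $S\subset I$, and do not involve $t$.

Choose a partition $J_1,\dots,J_k$ of $\{1,\dots,q\}$ such that the sets meeting every block carry at least the fraction $k!/k^k$ of $\sum_S(z^Tb_S)^2$. A random partition shows that one exists. Apply Cauchy–Schwarz once in each block. The resulting alternating sum removes every monomial that misses a block. Jensen's inequality over the conditioning then gives
$$
|\varphi(t)\varphi(t+z)|^{2^k}\le E\exp\Big\{i\sum_{j_1\in J_1,\dots,j_k\in J_k}A_{j_1\dots j_k}\,y_{j_1}\cdots y_{j_k}\Big\}. \tag{6}
$$
Here $A_{j_1\dots j_k}=2^kz^Tb_{\{j_1,\dots,j_k\}}$. Each $y_j$ is $\mathbf 1\{j\in I\}$ times half the difference of two independent signs. So the $y_j$ are independent, with $P(y_j=1)=P(y_j=-1)=1/8$.

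Put $\gamma=|z|q^{-k/2}\le1/K$. The entries of $A$ are at most $C\gamma$ in absolute value, $|A|\asymp|z|$, and the flattenings of $A$ have operator norm at most $C\kappa|z|$.

The characteristic function of $y_j$ is $\psi_0(x)=(3+\cos x)/4\in[1/2,1]$. Integrating out any one block turns the right side of (6) into the expectation of a product of such factors. Therefore deleting indices from any block can only increase it.

*Step 2: choice of the indices.* Put
$$
N=\min(K,\sqrt q),\qquad \mu=\min(|z|^2,q/N),\qquad \epsilon^{k-1}=\mu/|z|^2 .
$$
Then
$$
\mu\ge N,\qquad \gamma^2(\epsilon q)^{k-1}=\mu/q\le1/N,\qquad \epsilon q\ge N^{1/(k-1)}. \tag{7}
$$
The last inequality is clear when $\epsilon=1$. Otherwise $(\epsilon q)^{k-1}=1/(N\gamma^2)\ge N$.

Retain each index of $J_1,\dots,J_{k-1}$ independently with probability $\epsilon$, and set the other $y_j$ in these blocks to zero. For $j\in J_k$, let $Z_j$ be the coefficient of $y_j$ in the resulting form, and put $V=\sum_jZ_j^2$. With $\lambda=\epsilon/4$, averaging over the selection as well gives $\bar V:=EV=\lambda^{k-1}|A|^2\asymp\mu$.

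In each thinned block,
$$
Ey_ay_by_cy_e=\lambda^2(\delta_{ab}\delta_{ce}+\delta_{ac}\delta_{be}+\delta_{ae}\delta_{bc})+(\lambda-3\lambda^2)\mathbf 1\{a=b=c=e\}.
$$
Insert this in $EV^2=\sum_{j,j'}EZ_j^2Z_{j'}^2$. There are three kinds of terms.

- The first pairing in every block gives $\bar V^2$.
- Any other choice of pairings gives $\lambda^{2(k-1)}$ times the inner product of two rearrangements of $A_*A_*^T$. Here $A_*$ is the flattening whose columns are indexed by $J_k$ and the blocks that use the first pairing. Since $|A_*A_*^T|\le\|A_*\|_{\rm op}|A|$, such a term is at most $C\kappa^2\mu^2$.
- A term that uses the last summand in $h\ge1$ blocks is at most $C\gamma^4q^2(\epsilon q)^{2(k-1)-h}\le C\mu^2/(\epsilon q)$.

By Markov's inequality we can fix a selection with at most $4k\epsilon q$ indices in each thinned block and
$$
E(V-\bar V)^2\le C\mu^2\{\kappa^2+1/(\epsilon q)\}.
$$
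From now on expectations are conditional on this selection. By (7), $EZ_j^2\le C\mu/q\le C/N$ for every $j$.

*Step 3: the bound.* The degrees of $V$ and $Z_j$ are at most $2(k-1)$ and $k-1$. So (5) and (7) give
$$
P(V\le\bar V/2)\le Ce^{-c\kappa^{-1/(k-1)}}+Ce^{-cN^c},\qquad EZ_j^2\mathbf 1\{|Z_j|>1\}\le C\frac\mu q\,e^{-cN^c}.
$$
We have $\psi_0(x)\le\exp(-cx^2\mathbf 1\{|x|\le1\})$ and $N/\mu\le1$. Since $e^{-x}$ is $1$-Lipschitz on $[0,\infty)$,
$$
\prod_j\psi_0(Z_j)\le e^{-cNV/\mu}+\frac{cN}\mu\sum_jZ_j^2\mathbf 1\{|Z_j|>1\}.
$$
Thus (6) is at most $C\exp\{-c(\log q)^{k/(k-1)}\}+CNe^{-cN^c}$. Finally, $K\le q^{k/4}$ and $N\ge K^{2/k}$, so this bound decays faster than every power of $K$. ∎

**Lemma 9.** *With $\varphi$ as in Lemma 8 and $R\ge1$,*
$$
\int_{R\le|t|\le q^{k/2}/R}|\varphi(t)|\,dt\le CR^{-4d}.
$$

*Proof.* For $0<x\le1$, let $E_x=\{|t|\le q^{k/2}:|\varphi(t)|>x\}$ and $D=Cx^{-1/(4d)}$. By Lemma 8, two points of $E_x$ are at distance at most $D$ or at least $q^{k/2}/D$.

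Cover the ball of radius $q^{k/2}$ by $CD^d$ cubes of diameter less than $q^{k/2}/D$. Within each cube, $E_x$ has diameter at most $D$. Its total volume is therefore at most $CD^{2d}=Cx^{-1/2}$.

Lemma 8 with $t=0$ gives $|\varphi|\le CR^{-8d}$ on the region of integration. Integrate the volume bound over $0<x\le CR^{-8d}$. ∎

### Proof of Theorem 1

Normalize $\|W\|_2=1$, and put $\varphi_W(t)=E[W^2e^{it^TU}]$.

By Lemma 6, for large $q$ there is a partition of the variables into $2k+1$ blocks such that the array restricted to each block is regular, with a larger $M$. Every monomial of $W^2$ misses some block. Hence $W^2=\sum_lF_l$, where $F_l$ does not depend on block $l$ and $\|F_l\|_2\le\|W^2\|_2\le C$.

Condition on the variables outside block $l$. Lemma 9 is uniform in the lower-order terms, so it gives
$$
\int_{R_1\le|t|\le q^{k/2}/R_1}|\varphi_W(t)|\,dt\le CR_1^{-4d}. \tag{8}
$$

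For $|t|\le R_1$, apply Lemma 7 to $F=t^TL$ and $F=t^TL\pm xW$, where $0<x\le1$. Since $2-2\cos(xW)=x^2W^2+O(x^4W^4)$,
$$
\big|\varphi_W(t)-e^{-t^T\Sigma t/2}E[W^2e^{it^TL}]\big|\le Cx^2+C_{R_1}\kappa/x^2 . \tag{9}
$$
With $x=\kappa^{1/4}$, the right side tends to zero as $q\to\infty$.

Let $\chi$ be continuous and integrable, with compactly supported Fourier transform $\hat\chi$. Then
$$
\ell^{-d}E\Big[W^2\chi\Big(\frac{U-u}\ell\Big)\Big]=(2\pi)^{-d}\int\hat\chi(\ell t)e^{-it^Tu}\varphi_W(t)\,dt .
$$
Choose $R_1$ large and then $R$ large. By (8) and (9), the right side is uniformly as close as we wish to $E[W^2\phi_\Sigma(u-L)]\int\chi$.

The indicator of the unit cube lies between two such functions $\chi$ whose integrals are arbitrarily close to one, by the Beurling–Selberg construction. Since $W^2\ge0$ and $\phi_\Sigma\le C$, the theorem follows. ∎

### Reduction to uniform signs

**Lemma 10.** *Assume (D2), and let $\eta>0$. There is $\nu>0$, independent of $q$, with the following property. On an enlarged probability space there are a $\sigma$-field $\mathcal F$ and an $\mathcal F$-measurable set $I$ such that, given $\mathcal F$, $H_I$ is uniform and all other predictors are fixed. Moreover, for large $q$,*
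$$
P\Big(\Big|\nu^{-k}\sum_{S\subset I}a_Sa'_S-\sum_Sa_Sa'_S\Big|>\eta\Big)\le\eta
$$
*for any fixed arrays with $|a_S|\le Mq^{-k/2}$ and $|a'|\le M$.*

*Proof.* Let $G=\{j:v_j\ge\nu\}$. Given $\mathcal G$, each $H_j$ with $j\in G$ is a mixture that gives weight $\nu$ to a uniform sign. Let $I$ be the set of indices for which that component is used. Let $\mathcal F$ be generated by $\mathcal G$, $I$ and the signs outside $I$.

By (D2), $P(S\not\subset G)\le kM/\log(1/\nu)$. Hence $E\sum_{S\not\subset G}|a_Sa'_S|\le kM^3/\log(1/\nu)$. Choose $\nu$ small and apply Lemma 6 given $\mathcal G$. ∎

### Proof of Proposition 2

*Step 1: constants in place of polynomials.* Let $\mathsf C$ have center $u\in[-\rho,\rho]^d$ and side $\ell\in[Cq^{-k/2},c]$. Let $e$ be any random variable with $|e|\le\bar e$ on $\{U\in\mathsf C\}$. We claim that
$$
E\big[\mathbf 1\{U\in\mathsf C\}(c_0+w^TT+e)^2\big]\ge\ell^d\{c(c_0^2+|w|^2)-C\bar e^2\}. \tag{10}
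$$

Normalize $c_0^2+|w|^2=1$. Choose $\gamma_0$ so that $(w-B\gamma_0)_{\rm top}$ is orthogonal to $B_{\rm top}$. Then $|\gamma_0|\le C|w|$ and $|w-B\gamma_0|\ge|w|/2$. By (D1), the variable $W_0=c_0+w^TT-\gamma_0^T(U-u)$ has $\|W_0\|_2\ge c$ and $\|W_0\|_4\le C$.

Apply Lemma 10. Given $\mathcal F$, write $U=Q+L$ with $Q=\sum_{S\subset I,\,|S|=k}b_SH^S$. Choose an $\mathcal F$-measurable $\gamma$ so that $W=c_0+w^TT-\gamma^T(U-u)$ is conditionally uncorrelated with $Q$. There is $\Omega\in\mathcal F$, of probability at least $1-C\eta$, on which
$$
\Sigma:=\operatorname{cov}(Q\mid\mathcal F)\succeq c\nu^kI_d,\qquad |\gamma-\gamma_0|\le C\eta,\qquad E(|U|^2\mid\mathcal F)\le1/\eta .
$$
Fix $\eta$ so small that $\|W\mathbf 1_\Omega\|_2\ge\|W_0\|_2-C\eta^{1/4}\ge c$.

On $\Omega$, (5) and Markov's inequality show that a set $\{|L|\le C\}$ carries half of $E(W^2\mid\mathcal F)$. On that set $\phi_\Sigma(u-L)\ge c$. Apply Theorem 1 conditionally, with weights $W$ and $1$, treating the signs outside $I$ as unused variables. On $\Omega$ we obtain
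$$
E(W^2\mathbf 1\{U\in\mathsf C\}\mid\mathcal F)\ge c\,\ell^dE(W^2\mid\mathcal F),\qquad P(U\in\mathsf C\mid\mathcal F)\le C\ell^d .
$$
When $U\in\mathsf C$, the variable $c_0+w^TT+e$ differs from $W$ by at most $C\ell+\bar e$. Use $(x+y)^2\ge x^2/2-y^2$ and integrate over $\Omega$. This proves (10).

*Step 2: polynomials.* Divide $\mathsf C$ into $N^d$ equal cubes. On each of them, $\pi$ varies by at most $CN^{-1}\sup_{\mathsf C}|\pi|$. For large $N$, the average of $\pi^2$ over their centers is at least $c\sup_{\mathsf C}\pi^2$. Both facts follow from equivalence of norms on polynomials of bounded degree. Summing (10), with $N$ a large constant, gives (3).

*Step 3: normal predictors.* Let $D$ be $B_X(B_X^TB_X)^{-1}$ padded with zero rows. Then $B^TD=I_d$ and $\|D\|_{\rm op}\le1/\sigma$. Let $\ell_0=Cq^{-k/2}$ be a side allowed in (10).

If $\ell_0/\sigma\le1/M$, condition (N) lets us write $T=T'+\ell_0D\zeta$. Here $\zeta$ is standard normal in $\mathbb R^d$ and independent of $T'$, and $T'$ satisfies (D1) and (D2). With $U'=B^TT'$, the left side of (3) equals
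$$
\int_{\mathsf C}E\Big[\ell_0^{-d}\phi_{I_d}\Big(\frac{u-U'}{\ell_0}\Big)\{\pi(u)+w^TT'+w^TD(u-U')\}^2\Big]du .
$$
Restrict $U'$ to the cube of side $\ell_0$ centered at $u$, and apply (10) with $\bar e=\sqrt d\,\ell_0|w|/\sigma$. When $\sigma/\ell_0$ is large enough, the integrand is at least $c\{\pi(u)^2+|w|^2\}$. This gives (3) for arbitrarily small $\ell$. ∎

### Verification for the normal–Ising model

Take $k=2$ and center $T$ as in Section 2.1. Let $X=\mu_Y+\beta H+e$, where $e\sim N(0,\Delta)$ is independent of $(H,Y)$. Assume that $\beta$, $\Delta$ and $\Delta^{-1}$ have bounded operator norms, and that $|E(T\mid Y)|\le C$. Let $H\mid Y$ have mass function proportional to $\exp(\alpha_Y^Th+h^TJ_Yh/2)$, with bounded fields $\alpha_{Y,j}$ and $\max_i\sum_j|J_{Y,ij}|\le1-c$.

Given $(X,Y)$, the vector $H$ is Ising with matrix $J=J_Y-\beta^T\Delta^{-1}\beta$. We use the Hubbard–Stratonovich transformation. Take a constant $\lambda\ge\|J\|_{\rm op}$, put $R=(J+\lambda I)^{1/2}$, and let $\zeta$ be an independent standard normal vector. Given $X$, $Y$ and $RH+\zeta$, the signs are independent, with fields
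$$
\alpha_Y+J_YH+\beta^T\Delta^{-1}e+\lambda H+R\zeta .
$$
Each field has bounded first absolute moment, which proves (D2).

Under Dobrushin's condition, a multilinear quadratic $F$ satisfies $\|F-EF\|_4\le C(|E\nabla F|+|\nabla^2F|)$ (Adamczak et al., 2019, Theorem 2.2). Applied given $Y$, this proves the upper bound in (D1).

For the lower bound, split $w$ into continuous, main-effect and interaction parts $w_X,w_1,w_2$. Conditioning on $(H,Y)$ shows that the standard deviation of $w^TT$ is at least $c|w_X|$. Conditioning on $\mathcal G$ shows that it is at least $c|w_2|$. The same argument, applied after removing $w_2$, gives the bound $c|w_1|-C|w_2|$. Together these prove (D1). Splitting off a small multiple of the identity from $\Delta$ gives (N).

## Appendix B. Proofs for Section 4

### Auxiliary lemmas for Theorem 3

When $B_0^TB$ is invertible, put
$$
B_*=B(B_0^TB)^{-1},\qquad g_*(u)=g(B^TB_0u).
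$$
Then $g_*(B_*^TT)=g(B^TT)$ and $B_0^T(B_*-B_0)=0$.

**Lemma 11.** *For every $\eta>0$ there is $\theta>0$ such that the following holds in $\mathcal M(0)$ for $q\ge1/\theta$. Let $B_0$ be regular with $d_0\le d$ orthonormal columns, and let $g_0$ satisfy (G1). If*
$$
\|g(B^TT)-g_0(B_0^TT)\|_2^2\le d\theta ,
$$
*then $d_0=d$, $|B_*-B_0|\le\eta$ and $\sup_{\mathcal K}|\nabla g_*-\nabla g_0|\le\eta$.*

*Proof.* Suppose there is a sequence of counterexamples with $\theta\to0$. Pass to a subsequence along which $d,d_0$ are fixed and the links converge in $C^1$ on compact sets. Denote the limits again by $g,g_0$. By (G2), $g$ has no nonzero period.

We may also assume that the Gram matrix of $(B_{\rm top},B_{0,\rm top})$ converges to a matrix $G$. By (R1), its range $\mathcal V\subset\mathbb R^d\times\mathbb R^{d_0}$ projects onto both factors.

Apply Lemma 10 with a small parameter $\eta'$. Given $\mathcal F$, write $B^TT=Q+L$ and $B_0^TT=Q_0+L_0$ as before. Let $\Sigma$ be the conditional covariance of $(Q,Q_0)$. These variables are tight, so take a limit in distribution. By Lemma 7, in the limit $(Q,Q_0)$ is $N(0,\Sigma)$ given $(L,L_0,\Sigma)$.

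We have $\Sigma\preceq G$ always, and $|\nu^{-k}\Sigma-G|\le C\eta'$ with probability at least $1-C\eta'$. On this event $\Sigma$ has range $\mathcal V$, provided $\eta'$ is small. Since $g(Q+L)=g_0(Q_0+L_0)$ almost surely, continuity gives, on the same event,
$$
g(x+L)=g_0(x_0+L_0)\qquad\text{for all }(x,x_0)\in\mathcal V .
$$

If $(x,0)\in\mathcal V$, then $x$ is a period of $g$, so $x=0$. Hence $\mathcal V=\{(Ox_0,x_0)\}$ for a surjective matrix $O$, and $d_0=d$. The last display becomes $g(Ou+L-OL_0)=g_0(u)$ for all $u$.

At most one vector $y$ satisfies $g(O\,\cdot+y)=g_0$, and it does not depend on $\eta'$. Also $Q=OQ_0$ in the limit. Letting $\eta'\to0$, we conclude that $(B-B_0O^T)^TT\to y$ in probability. By (D1), the convergence holds in $L^2$, and it forces $y=0$ and $|B-B_0O^T|\to0$.

Thus $O$ is orthogonal, $B^TB_0\to O$ and $g_0=g\circ O$. The conclusions of the lemma hold far along the sequence, a contradiction. ∎

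**Lemma 12.** *The constants $\vartheta,\eta$ can be chosen so that the following holds for large $q$. Assume the conclusions of Lemma 11. Let $\tilde B\in\mathcal B$ satisfy $|\tilde B-B_*|\le\varepsilon\le\eta$, and suppose (3) holds for $\tilde B$ on the cubes of the update at level $\varepsilon$. With $n'$ observations, this update is within $\varepsilon/2$ of $B_*$, except with probability $Cm/(n'\varepsilon^2)$.*

*Proof.* We may assume $n'\varepsilon^2\ge Cm$. For small $\eta$ we have $B_*\in\mathcal B$, and $\tilde B$ is regular with a fixed larger constant. Every $w\perp B_0$ satisfies $|w-\mathbf P_{\tilde B}w|\ge|w|/2$.

*Population Gram matrix.* Let $v\to0$ in (G2) and use the uniform continuity of $\nabla g$. This gives $\int_{\mathcal K}\nabla g_*\nabla g_*^T\succeq cI_d$. For small $\eta$, therefore,
$$
\sum_{\mathsf C}\ell^d\,\nabla g_0(u_{\mathsf C})\nabla g_0(u_{\mathsf C})^T\succeq cI_d .
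$$

Choose, cube by cube, a basis $\mathbf e$ of the piecewise polynomials that is orthonormal under the law of $\tilde U$. By (3) with $w=0$, $|\mathbf e|^2\le C\ell^{-d}$ everywhere. Let $F_{\alpha,\Gamma}$ be the function (4), set to zero when $\tilde U\notin\mathcal K$, where $\alpha$ lists the coefficients in this basis.

Summing (3) over cubes and response coordinates gives $\|F_{\alpha,\Gamma}\|_2\ge c|\Gamma|$. By (D1), also $\|F_{\alpha,\Gamma}\|_2\ge|\alpha|-C|\Gamma|$. Hence the Gram matrix in $(\alpha,\Gamma)$ is at least $\lambda I$, where $\lambda>0$ does not depend on $\vartheta$ or $\eta$.

*Sample Gram matrix.* We bound the probability of an error exceeding $\lambda/8$ in each block.

- The $\alpha\alpha$ block is block diagonal, with blocks of bounded size. Bernstein's inequality gives the bound $C\ell^{-d}\exp(-cn'\ell^d)$.
- The error in the $\alpha\Gamma$ block has expected squared Frobenius norm at most $C\ell^{-d}m/n'$. Markov's inequality applies.
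- For the $\Gamma\Gamma$ block we need only a lower bound. Over $|\Gamma|=1$, truncate each squared coordinate of $F_{0,\Gamma}$ at a large constant. By (D1), this changes the means arbitrarily little. Symmetrization and contraction bound the expected uniform deviation by $C\sqrt{m/n'}$. The bounded differences inequality then gives failure probability $e^{-cn'}$.

Since $\ell^{-d}\asymp\varepsilon^{-d/s}$ and $d/s<2$, all three probabilities are at most $Cm/(n'\varepsilon^2)$. Outside these events the sample Gram matrix is at least $\lambda I/2$.

*Bias and noise.* Put $\Gamma_*=B_*-\tilde B$ and $b=\min(s-1,1)$. Let $\alpha_*$ represent the Taylor polynomials of $g_*$ at the centers. On $\{\tilde U\in\mathcal K\}$, the remainder $\mathcal R=g_*(\tilde U+\Gamma_*^TT)-F_{\alpha_*,\Gamma_*}$ satisfies
$$
|\mathcal R|\le C\ell^s+C|\Gamma_*^TT|\big\{\eta+\ell^b+\min(1,|\Gamma_*^TT|^b)\big\}.
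$$
Set $\mathcal R=0$ elsewhere, and take $\eta^{b/s}\le\vartheta$. Then $\|\mathcal R\|_2\le C\vartheta\varepsilon$ and $\|\mathcal R\|_4\le C\varepsilon$. By Chebyshev's inequality, the sample $L^2$ norm of $\mathcal R$ is at most $C\vartheta\varepsilon$, except with probability $C/(\vartheta^4n')$. Its contribution to $\hat\Gamma-\Gamma_*$ is then at most $C\lambda^{-1/2}\vartheta\varepsilon$. Choose $\vartheta$ to make this at most $\varepsilon/4$.

Given the predictors, the noise contribution has mean zero and expected squared norm at most $2md/(\lambda n')$. It exceeds $\varepsilon/4$ with probability at most $Cm/(n'\varepsilon^2)$. Finally, projection onto $\mathcal B$ does not increase the distance to $B_*$. ∎

### Proof of Theorem 3

We may assume $n\delta^2\ge Cm$. Choose $\vartheta,\eta$ from Lemma 12 and $\theta$ from Lemma 11. By (D1) and (G1), the nets in Section 4.1 can be chosen with $e^{Cm}$ candidates, one of which has dimension $d$ and excess risk at most $\theta/8$.

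The losses are bounded. By Hoeffding's inequality, all sample risks are within $\theta/8$ of their means, except with probability $e^{-cn}$. On this event the penalized minimizer has $\hat d\le d$ and excess risk at most $d\theta$. Lemma 11 applies.

We check the hypothesis of Lemma 12 at each step, given that the earlier steps succeeded. Every level used satisfies $\varepsilon_j\ge c\delta$. If $\delta\ge Cq^{-ks/2}$, all cubes are therefore large enough for the first part of Proposition 2.

In $\mathcal M(\sigma)$ smaller cubes may occur. At such a step $\varepsilon_j\le Cq^{-ks/2}\le\sigma/2$, because $s>1$ and $q$ is large. Thus $\tilde B_X$ has smallest singular value at least $\sigma/2$, and the second part of Proposition 2 applies.

The total failure probability is at most
$$
e^{-cn}+\sum_{j<J}\frac{Cm}{n_j\varepsilon_j^2}\le e^{-cn}+\frac{Cm}{n\delta^2}\sum_{j<J}2^{j-J}\le\frac{Cm}{n\delta^2}.
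$$
On success, $|\mathbf P_{\hat B}-\mathbf P_B|\le C|\hat B-B_*|\le C\varepsilon_J\le\delta$. ∎

### Proof of Theorem 4

Let $H$ be uniform, let $X$ be an independent standard normal vector, and put $T_S=H^S$. Conditions (D1), (D2) and (N) hold for large $M$. Let $Y$ be Bernoulli and $f_Y=(Y,0,\dots,0)^T$. Use the scalar link $g(u)=1/4+e^{-|u|^2}/2$, which satisfies (G1) and (G2). For success probabilities in $[1/4,3/4]$, the Kullback–Leibler divergence is at most a constant times their squared difference.

Put $a=q^{-k/2}$. Let $A$ be a flattening of an array of independent signs multiplied by $a$. In the expansion of $E\operatorname{tr}(AA^T)^2$, only $O(q^{2k-1})$ terms are nonzero, and each equals $a^4$. So $\|A\|_{\rm op}=O_P(q^{-1/4})$. We can therefore fix $d$ such arrays, with $\flat$-norms at most $Cq^{-1/4}$ and Gram matrix $I_d/k!+o(1)$. Take them as $B_{\rm top}$.

If $\sigma>0$, give $X_l$ the coefficient $2\sigma$ in column $l$, for $l\le d$. Give $H_1$ the coefficient $a/4$ in column 1, and set all other coefficients to zero.

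Every matrix below has singular values in $[c,2]$. Orthonormalizing it, and transforming its link accordingly, gives a member of $\mathcal M(\sigma)$ when $M\ge M_0$.

*The term $q^{-ks/2}$.* Let $\psi$ be smooth and $1$-periodic, equal to $\pm1$ within $1/8$ of $\pm1/4$. Then $\psi(U_1/a)=H_1$ whenever $|2\sigma X_1|\le a/8$.

Let $B'$ be $B$ with $a^s$ added to the coefficient of $H_1$ in column 1, and put
$$
g'(u)=g\{u_1+a^s\psi(u_1/a),u_2,\dots,u_d\}.
$$
This link has bounded $C^s$ norm. It is within $Ca^{s-1}$ of $g$ in $C^1$, so it also satisfies (G2).

The regressions $g'(B^TT)$ and $g(B'^TT)$ differ by at most $Ca^s$. They agree outside an event of probability at most $2\exp\{-a^2/(512\sigma^2)\}$, and everywhere if $\sigma=0$. For $\sigma\le a/(23\sqrt{\log n})$, the divergence between the two samples is thus at most $Ca^{2s}$. Since $|\mathbf P_B-\mathbf P_{B'}|\ge ca^s$, Le Cam's two-point bound gives the claim.

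*The term $\sqrt{m/n}$.* Let $B_\omega$ be $B$ with $c_1n^{-1/2}\omega$ added to its first column. Here $\omega$ is a sign vector on all rows other than those of $X_1,\dots,X_d$, and $c_1$ is a small constant.

At least half of these vectors satisfy both $|B^T\omega|\le C$ and $a\|\omega_{\rm top}\|_\flat\le Cq^{-1/4}$. Since $n\ge m\ge cq^k$, the corresponding matrices $B_\omega$ are regular. A greedy packing selects $e^{cm}$ of them with $|\omega-\omega'|\ge c\sqrt m$.

Consider the difference $x=c_1n^{-1/2}(\omega-\omega')$ of two first columns. Its projection onto the span of $B_{\omega'}$ has norm at most $Cc_1(n^{-1/2}+|x|)\le|x|/2$. The projections $\mathbf P_{B_\omega}$ are therefore separated by $cc_1\sqrt{m/n}$. The divergences between the samples are at most $Cc_1^2m$. Fano's inequality, with $c_1$ small, completes the proof. ∎

### Proof of Corollary 5

The table follows from Theorems 3 and 4. If one distribution has two representations, apply Theorem 3 to both, with $\delta=Cq^{-ks/2}$ and $n\to\infty$. The same estimator then selects both dimensions and is within $\delta$ of both projections. The pair $B,B'$ above, with $\sigma=0$, shows that the order is attained. ∎
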